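# Polynomial Strict Dissipativity at Controllable Interior Steady States – Sharp Convergence Rates for States and Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate that polynomial strict dissipativity guarantees in continuous-time infinite-horizon Optimal Control Problems (OCPs). We assume separate compact state and input constraints, an interior steady state with controllable linearization, and a dissipation inequality of order $p>2$ along all admissible trajectories. Let $\kappa=2/(p(p-2))$. We prove that optimal states and adjoints converge at the rate $t^{-2/(p-2)}$ in dimension one, $(t\log^2t)^{-\kappa}$ in dimension two, and $t^{-\kappa}$ in higher dimensions. All three rates are sharp, even for integrator dynamics and costs that are strongly convex in the input. They are attained along a sequence of times by data with Lipschitz derivatives, and for $\mathcal C^2$ data they cannot be improved by any prescribed factor tending to zero. We obtain equally sharp bounds on the time spent away from the steady state. Finally, we show that a polynomial dissipation inequality along optimal solutions only does not by itself imply any algebraic rate.

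## 1 Introduction

Dissipativity has served as a link between optimality and stability since the work of Willems (1971) on least squares control. Its strict version is now the standard hypothesis in economic model predictive control (Angeli et al., 2012) and in turnpike theory (Grüne and Müller, 2016; Faulwasser et al., 2017). Strictness is measured by a comparison function $\alpha_\ell$ of the distance to the optimal steady state.

Faulwasser and Kellett (2021) use this hypothesis to study infinite-horizon OCPs. They derive convergence of the optimal state, and they propose convergence of the adjoint to the steady-state multiplier as an answer to the transversality question of Halkin (1974). For quantitative statements they turn to *polynomial strictness*, $\alpha_\ell(s)=c_\ell s^p$. Together with polynomial bounds on a Lyapunov function, it is used there to conclude exponential convergence. That conclusion needs a relation between the exponents: for $p>2$, a scalar example converges only like $t^{-2/(p-2)}$ (Example 1 below). This leaves the question of what strictness of order $p$ does guarantee.

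We answer this question in every state dimension, for interior steady states with controllable linearization and for dissipativity along all admissible trajectories. The scalar example turns out to be misleading. With two or more states the best exponent is smaller by a factor of $p$, and with exactly two states there is a logarithmic correction.

The reason is geometric. We show that an optimal trajectory which has dissipated an amount $e$ between two instants, at least one time unit apart, must have moved by at least a multiple of $\sqrt e$. How long it can stay at a given distance from the steady state is therefore a packing problem, for which dimension two is critical. We solve this packing problem up to constants. We then realize its extremal configurations, which are Hilbert curves with widened gaps, as optimal trajectories of strictly dissipative OCPs.

Section 2 states the problem. Section 3 proves, in this order, the inequality just described, the convergence rates, their sharpness, and their failure under the weaker dissipativity notion. The comparison with earlier work is deferred to Section 4, and Section 5 concludes.

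## 2 Problem statement

We consider the OCP

$$
V_\infty(x_0)\doteq\inf_{u(\cdot)}\ \liminf_{T\to\infty}\int_0^T\ell(x(t),u(t))\,dt
\tag{1}
$$

subject to

$$
\dot x=f(x,u),\qquad x(0)=x_0,\qquad (x(t),u(t))\in\mathbb X\times\mathbb U .
$$

The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^{n_u}$ are compact, and inputs are measurable. The maps $f$ and $\ell$ are of class $\mathcal C^{1,1}$, i.e. they have locally Lipschitz derivatives. This includes the $\mathcal C^2$ data of Faulwasser and Kellett (2021).

A pair $z=(x,u)$ is *admissible* on an interval if it satisfies the dynamics and the constraints there. Optimal pairs are denoted by $z^\star$. We fix a steady state $\bar z=(\bar x,\bar u)$ and normalize $\bar z=0$ and $\ell(\bar z)=0$.

**Assumption 1 (Controllable interior steady state).** The point $\bar z$ is interior to $\mathbb X\times\mathbb U$, and $(A,B)\doteq(f_x(\bar z),f_u(\bar z))$ is controllable.

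We write $|\cdot|$ for the Euclidean norm and $\mathcal B_\rho$ for the closed ball of radius $\rho$ about $0$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Since $|f(z)|\le C|z|$ on $\mathbb X\times\mathbb U$, every admissible pair satisfies $\max_{[t,t+1]}|x|\le\int_t^{t+1}(|x|+|\dot x|)\le C\int_t^{t+1}|z|$. Hence, for $p\ge1$,

$$
\max_{[t,t+1]}|x|^p\le C\int_t^{t+1}|z|^p\,ds. \tag{2}
$$

### 2.1 Necessary conditions of optimality

Let $H=\ell+\lambda^\top f$. An *adjoint* of $z^\star$ is a normal multiplier $\lambda^\star$ of the maximum principle. We use only the following properties. On every interval on which $x^\star$ is interior to $\mathbb X$, the adjoint is absolutely continuous and satisfies, almost everywhere,

$$
\dot\lambda^\star=-H_x,\qquad H_u=0\ \text{ whenever }u^\star(t)\in\operatorname{int}\mathbb U. \tag{3}
$$

The steady-state multiplier $\bar\lambda$ is defined by

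$$
\ell_x(\bar z)+A^\top\bar\lambda=0,\qquad \ell_u(\bar z)+B^\top\bar\lambda=0. \tag{4}
$$

By controllability, (4) has at most one solution.

### 2.2 Polynomial strict dissipativity

**Definition 1 (Strict dissipativity of order $p$).** OCP (1) is *strictly dissipative of order* $p\ge2$ if there are a storage function $S:\mathbb X\to[0,\infty)$ and $c_\ell>0$ such that

$$
S(x(T))-S(x(0))\le\int_0^T\ell(z(t))-c_\ell|z(t)|^p\,dt \tag{sDI}
$$

for all $T\ge0$ and all admissible pairs on $[0,T]$.

**Remark 1 (Admissible versus optimal pairs).** Definition 1 follows Angeli et al. (2012) in quantifying over all admissible pairs. Faulwasser and Kellett (2021) require the inequality along optimal pairs only. Our lower bounds apply to both notions. Section 3.4 discusses the upper bounds under the weaker one.

As in their work, we set $W\doteq V_\infty+S-S(0)$.

**Example 1 (A scalar problem).** Let $p>2$, $\dot x=u$, $\mathbb X=\mathbb U=[-1,1]$, and $\ell=u^2+|x|^p+xu$. Then (sDI) holds with $S=x^2/2$. Moreover,

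$$
u^2+|x|^p\ge-\frac{d}{dt}\,\frac{4}{p+2}|x|^{1+p/2},
$$

with equality exactly for $u=-\operatorname{sign}(x)|x|^{p/2}$. Pairs of finite cost have $x(t)\to0$. Hence $W=\frac4{p+2}|x|^{1+p/2}$ and, for $0<|x_0|<1$,

$$
|x^\star(t)|=\Big(|x_0|^{1-p/2}+\tfrac{p-2}{2}\,t\Big)^{-2/(p-2)},\qquad \lambda^\star=-x^\star-2u^\star=-(1+o(1))\,x^\star .
$$

Here $V_\infty$ and $S$ are $\mathcal C^2$, and $W$ is a power of $|x|$. Thus the exponential bounds in Proposition 6 and Theorem 11 of Faulwasser and Kellett (2021) need an additional condition, such as equality of the exponents in the bounds on $W$ and in $\alpha_\ell$.

## 3 Results

For an optimal pair, let

$$
E(t)\doteq\int_t^\infty|z^\star|^p\,ds,\qquad \Theta_\varepsilon\doteq\{t\ge0:\ |x^\star(t)|>\varepsilon\}.
$$

For $p>2$ we put $\kappa\doteq\dfrac{2}{p(p-2)}$ and define the following rates.

| State dimension | Decay rate $\beta_n(t)$ | Sojourn time $\tau_n(\varepsilon)$ |
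|---|---|---|
| $n=1$ | $t^{-2/(p-2)}$ | $\varepsilon^{1-p/2}$ |
| $n=2$ | $(t\log^2t)^{-\kappa}$ | $\varepsilon^{2-p}/\log^2(1/\varepsilon)$ |
| $n\ge3$ | $t^{-\kappa}$ | $\varepsilon^{2-p}$ |

### 3.1 A closing inequality

The optimal input is known to be small only in an integral sense. The first lemma shows that this suffices for moving the endpoints of a trajectory segment.

**Lemma 1 (Moving the endpoints).** *Let Assumption 1 hold. There are $\rho\in(0,1]$ and $e_0,C>0$ with the following property. Let $z$ be admissible on $[0,1]$ with $\int_0^1|z|^p\le e_0$. Then $|x|\le\rho/4$ on $[0,1]$, and for all $y,y'\in\mathcal B_\rho\subset\operatorname{int}\mathbb X$ there is an admissible pair $z_{y,y'}$ on $[0,1]$ from $y$ to $y'$ such that*

$$
\|z_{y,y'}-z\|_\infty\le C\big(|y-x(0)|+|y'-x(1)|\big). \tag{5}
$$

*Its cost $h(y,y')$ has a $C$-Lipschitz gradient on $\mathcal B_\rho\times\mathcal B_\rho$. The input is changed only at times at which it is interior to $\mathbb U$.*

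*Proof.* Choose $\varrho>0$ with $\mathcal B_{2\varrho}\subset\mathbb U$, and let $\mathcal G=\{t:|u(t)|\le\varrho\}$. The complement of $\mathcal G$ has measure at most $e_0/\varrho^p$. By (2), $x$ is uniformly small when $e_0$ is small.

Apply the input

$$
u(t)+\mathbf 1_{\mathcal G}(t)\,B^\top e^{A^\top(1-t)}\zeta,\qquad\zeta\in\mathbb R^n,
$$

from the initial state $y$. The resulting pair is admissible for $(y,\zeta)$ in a ball about $(x(0),0)$ whose radius does not depend on $z$. By Gronwall's lemma, the pair depends Lipschitz continuously on $(y,\zeta)$, and its final state and its cost have bounded Lipschitz derivatives. All bounds are uniform in $z$.

As $e_0\to0$, we have $f_x(z(\cdot))\to A$ and $\mathbf 1_{\mathcal G}f_u(z(\cdot))\to B$ in $\mathcal L^1$, uniformly in $z$. So the derivative of the final state with respect to $\zeta$ at $(x(0),0)$ tends to the controllability Gramian, which is invertible. By the inverse function theorem, $\zeta$ is a uniformly $\mathcal C^{1,1}$ function of the two endpoints on a ball of fixed radius about $(x(0),x(1))$. Choose $\rho$ small, and then $e_0$. ∎

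**Proposition 2 ((sDI) ⇒ closing inequality).** *Let Assumption 1 hold, let OCP (1) be strictly dissipative of order $p\ge2$, and let $z^\star$ be optimal with $V_\infty(x_0)<\infty$. Then $x^\star(t)\to0$, and there is $t_1\le 1+C(V_\infty(x_0)+S(x_0))$ such that $|x^\star(t)|\le\rho/4$ for $t\ge t_1$ and*

$$
\int_t^{t'}|z^\star|^p\,ds\le C\,|x^\star(t)-x^\star(t')|^2\qquad\text{for }t\ge t_1,\ t'\ge t+1. \tag{6}
$$

*Moreover, for $t\ge t_1$ and every adjoint,*

$$
E(t)\le C|x^\star(t)|^2,\qquad|\lambda^\star(t)-\bar\lambda|\le C|x^\star(t)|. \tag{7}
$$

*The constants do not depend on $x_0$.*

*Proof.* We drop the stars.

*Step 1: localization.* Let $\bar h$ be the function that Lemma 1 assigns to the pair $z\equiv0$. On $\mathcal B_\rho$ we have

$$
-S(y)\le V_\infty(y)\le\bar h(y,0),\qquad-\bar h(y,0)\le S(y)-S(0)\le\bar h(0,y).
$$

Hence $V_\infty$ is finite on $\mathcal B_\rho$, and $S$ is continuous at $0$. The function $\bar h(y,0)+\bar h(0,y)$ is nonnegative, vanishes at $0$, and has a Lipschitz gradient. Therefore $W(y)\le C|y|^2$ on $\mathcal B_\rho$.

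By (sDI) and $S\ge0$, we have $c_\ell E(0)\le V_\infty(x_0)+S(x_0)$. So $x(t)\to0$ by (2). Tails of optimal pairs are optimal, and (sDI) now gives $c_\ell E(t)\le W(x(t))$. Thus $E(t)\le C|x(t)|^2$ whenever $|x(t)|\le\rho$.

Fix $\rho_1\le\rho$ with $C\rho_1^2\le e_0$. There is $t_0\le E(0)/\rho_1^p$ with $|x(t_0)|\le\rho_1$, and then $E(t_0)\le e_0$. Lemma 1 therefore applies to every segment $[t,t+1]$ with $t\ge t_0$. We denote its cost function by $h_t$ and set $t_1=t_0+1$. The first bound in (7) follows.

*Step 2: expansion of the value function.* For $t\ge t_1$ and $y\in\mathcal B_\rho$, the principle of optimality gives

$$
V_\infty(x(t-1))-h_{t-1}(x(t-1),y)\le V_\infty(y)\le h_t(y,x(t+1))+V_\infty(x(t+1)). \tag{8}
$$

Both inequalities are equalities at $y=x(t)$. The two outer functions thus have a common gradient $g(t)$ at this point, and they differ by at most $C|y-x(t)|^2$. In particular,

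$$
\big|V_\infty(y)-V_\infty(x(t))-g(t)^\top(y-x(t))\big|\le C|y-x(t)|^2. \tag{9}
$$

*Step 3: closing the trajectory.* Let $\Delta=|x(t)-x(t')|$. Follow $z$ on $[t,t'-1]$, and then return from $x(t'-1)$ to $x(t)$ by the perturbed last segment of Lemma 1. This gives a closed admissible pair $\tilde z$ of cost

$$
V_\infty(x(t))-V_\infty(x(t'-1))+h_{t'-1}(x(t'-1),x(t)).
$$

This number is the slack in the left inequality of (8), taken at time $t'$ and at $y=x(t)$. It is therefore at most $C\Delta^2$.

Along a closed pair the storage terms in (sDI) cancel, so $\int_t^{t'}|\tilde z|^p\le C\Delta^2$. By (5), $\tilde z$ and $z$ differ by at most $C\Delta$, and only on an interval of length one. Since $\Delta^p\le\Delta^2$, we obtain (6).

*Step 4: the adjoint.* Let $(\delta x,\delta u)$ be the first variation of the family in Lemma 1 on $[t,t+1]$. By (3),

$$
\tfrac{d}{ds}\big(\lambda^\top\delta x\big)=-\ell_x^\top\delta x-\ell_u^\top\delta u .
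$$

Integrating with the final state fixed shows that $\lambda(t)=g(t)$.

Now let $t,t'\ge t_1$ and $|w|=\Delta\le\rho/2$. Apply (9) at time $t$ with $y=x(t')$, and at both times with $y=x(t')+w$. Subtracting gives $|(g(t)-g(t'))^\top w|\le C\Delta^2$. Hence $|\lambda(t)-\lambda(t')|\le C|x(t)-x(t')|$. This also holds when $\Delta=0$, because $g(t)=\nabla V_\infty(x(t))$.

It follows that $\lambda$ has a limit $\lambda_\infty$, with $|\lambda(t)-\lambda_\infty|\le C|x(t)|$. Average the adjoint equation over $[t,t+1]$ and let $t\to\infty$, and evaluate $H_u=0$ along times at which $z\to0$. This shows that $\lambda_\infty$ solves (4). ∎

### 3.2 Primal and adjoint rates

We call points $y_1,\dots,y_N\in\mathbb R^n$ a *chain* if

$$
|y_i-y_j|^2\ge|i-j|\qquad\text{for all }i,j.
$$

**Lemma 3 (Packing of chains).** *Let a chain in $\mathbb R^n$ have diameter at most $D$, where $D\ge2$. Then $N\le D^2+1$. If $n=1$, then $N\le D+1$. If $n=2$, then $N\le CD^2/\log^2D$ with an absolute constant $C$.*

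*Proof.* The first claim follows from $|y_1-y_N|^2\ge N-1$. The second holds because the points are at mutual distance at least one.

Let $n=2$, and write $d(x)$ for the distance from $x$ to a given chain. Define

$$
a_k\doteq\inf\ 4^{-k}\operatorname{area}\{d\le2^k\},
$$

where the infimum runs over all planar chains of $4^k$ points. Clearly $a_k\ge\pi$. We claim that

$$
a_k\ge c\sum_{j<k}\sqrt{a_j}. \tag{10}
$$

Fix a chain of $4^k$ points. For an index $v$, put

$$
G_v(x)=\min_i\big(4|x-y_i|^2+|i-v|\big).
$$

Let $i$ attain the minimum, and let $y_l$ be a point of the chain nearest to $x$. Then

$$
4|x-y_i|^2\le4d^2+|i-l|\le4d^2+|y_i-y_l|^2\le6d^2+2|x-y_i|^2 .
$$

So $|x-y_i|^2\le3d^2$, and $|\nabla G_v|\le14\,d$ almost everywhere.

Let $s=2^j$ with $j<k$, and let $v$ be one of the $4^{k-j}$ indices divisible by $s^2$. Consider the compactly supported Lipschitz function

$$
\phi_v=\max\{0,\ 6-G_v/s^2\}.
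$$

It is at least one within distance $s$ of the subchain $y_{v-s^2+1},\dots,y_v$, hence on a set of area at least $a_js^2$. The planar Sobolev inequality $\|\phi\|_{\mathcal L^2}\le\|\nabla\phi\|_{\mathcal L^1}$ gives

$$
s\sqrt{a_j}\le\frac{14}{s^2}\int_{\{\phi_v>0\}}d(x)\,dx. \tag{11}
$$

If $\phi_v(x)>0$, then some $i$ satisfies $|x-y_i|^2<3s^2/2$ and $|i-v|<6s^2$. In particular $d(x)<2s$. By the chain property, any two indices $i$ with $|x-y_i|^2<3s^2/2$ differ by less than $6s^2$. Thus at most $18$ of the functions $\phi_v$ are positive at $x$. Summing (11) over $v$ and multiplying by $s$ yields

$$
4^k\sqrt{a_j}\le252\int_{\{d<2^{j+1}\}}\frac{d(x)}{2^j}\,dx .
$$

At each $x$, the sum over $j<k$ of the integrands, restricted to their domains, is at most $4$. It vanishes unless $d(x)<2^k$. This proves (10).

Put $B_k=\sum_{j\le k}\sqrt{a_j}\ge1$. By (10), $B_k\ge B_{k-1}+c\sqrt{B_{k-1}}$. Hence $B_k\ge ck^2$, and so $a_k\ge ck^2$.

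Finally, given a chain as in the statement, choose $k$ with $4^k\le N<4^{k+1}$. Then $2^k\le2D$, and

$$
ck^24^k\le\pi(D+2^k)^2\le9\pi D^2 .
$$

Thus $N\log^2N\le CD^2$, which implies the claim. ∎

**Theorem 4 ((sDI) ⇒ primal and adjoint rates).** *Let Assumption 1 hold, and let OCP (1) be strictly dissipative of order $p>2$. Let $z^\star$ be optimal with $V_\infty(x_0)<\infty$, and let $\lambda^\star$ be any adjoint. Then*

$$
\operatorname{meas}\Theta_\varepsilon\le C\tau_n(\varepsilon)\qquad\text{for }0<\varepsilon\le\tfrac12, \tag{12}
$$

$$
|x^\star(t)-\bar x|+|\lambda^\star(t)-\bar\lambda|\le C\beta_n(t)\qquad\text{for }t\ge t_*. \tag{13}
$$

*The constants $C$ and $t_*$ depend on $x_0$ only through an upper bound for $V_\infty(x_0)+S(x_0)$.*

*Proof.* Fix $s\in[t_1,t_1+1)$ and $r\le\rho$. Let $s_1<\dots<s_N$ be times in $s+\mathbb N_0$ at which $r<|x^\star|\le2r$. By (6) and (2),

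$$
|x^\star(s_i)-x^\star(s_j)|^2\ge c\,r^p\,|i-j| .
$$

After rescaling, these states form a chain of diameter at most $Cr^{1-p/2}$. Apply Lemma 3 and sum over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Since $p>2$, the sum is bounded by a multiple of its first term. So $s+\mathbb N_0$ contains at most $C\tau_n(\varepsilon)$ elements of $\Theta_\varepsilon$. Integrating over $s$ and adding $t_1$ gives (12).

If $t>t_1+C\tau_n(\varepsilon)$, then (12) provides $s\in[t_1,t]$ with $|x^\star(s)|\le\varepsilon$. By (2) and (7),

$$
|x^\star(t)|^p\le CE(t)\le CE(s)\le C\varepsilon^2 .
$$

For large $t$ we may take $\varepsilon$ to be a fixed large multiple of $t^{-1/(p-2)}$ if $n\ge3$, and of $(t\log^2t)^{-1/(p-2)}$ if $n=2$. This proves the state bound for $n\ge2$.

Let $n=1$. If $x^\star(t)=x^\star(t')$ with $t<t'$, then the cost on $[t,t']$ is zero by the principle of optimality, and (sDI) forces $z^\star=0$ there. So $x^\star$ takes each nonzero value at most once. As $x^\star$ is continuous and tends to zero, $|x^\star|$ is nonincreasing. Hence $|x^\star(t)|\le\varepsilon$ for $t>C\tau_1(\varepsilon)$, which is the state bound for $n=1$.

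In all cases the adjoint bound follows from (7). ∎

### 3.3 Sharpness of the rates

Example 1 shows that Theorem 4 is sharp for $n=1$. Let now $n\ge2$ and $m\doteq\min\{n,3\}$. We construct a trajectory that repeats two manoeuvres on smaller and smaller scales. It first lingers at distance about $r$ from the steady state for as long as Lemma 3 allows. It then makes an excursion to distance about $r^{2/p}$, which is the largest that (2) and (7) allow.

**Lemma 5 (Hilbert paths with gaps).** *For each $j\ge1$ there is a self-avoiding lattice path $\mathcal H_j\subset[0,L_j]^m$ from $0$ to $L_je_1$, of length $N_j$, with the following properties. We have $N_j\asymp2^{mj}$. We have $L_j=j2^j$ if $m=2$, and $L_j\asymp2^{3j/2}$ if $m=3$. The length of the arc between any $y,y'\in\mathcal H_j$ is at most $C(1+|y-y'|^2)$. All constants are absolute.*

*Proof.* Let $g_j=\lceil2^{mj/2}\rceil$, $L_0=0$, and $L_j=2L_{j-1}+g_j$. Let $\mathcal H_0$ be a point. We use the following vectors $b_1,\dots,b_{2^m}$ and $v_0,\dots,v_{2^m}$, written as strings of coordinates.

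- For $m=2$: $b=00,01,11,10$ and $v=00,01,11,21,20$.
- For $m=3$: $b=000,001,011,010,110,111,101,100$ and $v=000,001,011,021,121,221,211,201,200$.

The points $g_jb_i+L_{j-1}v_{i-1}$ and $g_jb_i+L_{j-1}v_i$ are adjacent corners of the cube $(L_{j-1}+g_j)b_i+[0,L_{j-1}]^m$. Join them by an isometric copy of $\mathcal H_{j-1}$ inside this cube. Connect the end of the $i$-th copy to the start of the next by the segment with displacement $g_j(b_{i+1}-b_i)$. This defines $\mathcal H_j$. Its length satisfies $N_j=2^mN_{j-1}+(2^m-1)g_j$, and the claims on $N_j$ and $L_j$ follow from the recursions.

For $j\ge2$, the cubes and connecting segments are closed faces of the grid with coordinates $0$, $L_{j-1}$, $L_{j-1}+g_j$, $L_j$. Two of them that are not consecutive along the path are disjoint. Their distance is therefore at least

$$
\min\{L_{j-1},g_j\}\ge c\sqrt{N_j}. \tag{14}
$$

We first prove the length bound when $y'$ is an endpoint of $\mathcal H_j$. Take the smallest $i$ such that $y$ lies in the copy of $\mathcal H_i$ with endpoint $y'$. If $i\le1$, the length is at most $N_1$. Otherwise $|y-y'|\ge L_{i-1}\ge c\sqrt{N_i}$, and the length is at most $N_i$.

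For general $y,y'$, take the smallest copy containing both. We may assume that its level is at least two. If the points lie on the same connecting segment, the bound is immediate. If they lie in parts that are not consecutive, it follows from (14). If they lie in a cube and a segment that meet at $e$, then $(y-e)^\top(y'-e)\le0$. Hence $|y-e|$ and $|y'-e|$ are at most $|y-y'|$, and the endpoint case applies. ∎

We now assemble the curve. The construction has an integer parameter $q\ge1$ with $p>2q$. The main theorem uses $q=1$, and larger values give smoother data. Let

$$
\text{either }\ \eta_k=1\ \text{ for all }k\ge1,\qquad\text{or }\ \eta_k=2^{1-k}\ \text{ for all }k\ge1 .
$$

Given integers $j_k$, define $r_k$, $\sigma_k$ and $R_k$ by

$$
L_{j_k}^q=\eta_kr_k^{\,q-p/2},\qquad\sigma_k=r_k/L_{j_k},\qquad R_k^{\,p+1-q}=\eta_k^2r_k^{\,q+1}. \tag{15}
$$

Then $\eta_k\sigma_k^q=r_k^{p/2}$. As $j_k\to\infty$, the numbers $R_k$, $r_k/R_k$ and $\sigma_k/r_k$ tend to zero. We choose the $j_k$ successively so large that, with $r_0=1$,

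$$
100\sigma_k\le r_k,\qquad100r_k\le R_k,\qquad100R_k\le r_{k-1}.
$$

Start from the ray $\{se_1:s>0\}$, oriented towards the origin. For each $k$ make two replacements.

- Replace the part from $2r_ke_1$ to $r_ke_1$ by a copy of $\sigma_k\mathcal H_{j_k}$ in the cube $Q_k=[r_k,2r_k]\times[0,r_k]^{m-1}\subset\mathbb R^m\subset\mathbb R^n$.
- Replace the part from $\frac{r_k}2e_1$ to $\frac{r_k}4e_1$ by the *excursion* in the $(e_1,e_2)$-plane with vertices
$$
(\tfrac{r_k}2,0),\ (\tfrac{r_k}2,-R_k),\ (-R_k,-R_k),\ (-R_k,\tfrac{r_k}4),\ (\tfrac{r_k}4,\tfrac{r_k}4),\ (\tfrac{r_k}4,0).
$$

Call the resulting polygon $P$. Its local scale is the $1$-Lipschitz function

$$
\sigma(x)\doteq\min\Big\{|x|,\ \inf_k\big(\sigma_k+\operatorname{dist}(x,Q_k)\big)\Big\}.
$$

For the first choice of $\eta_k$, let $\eta\equiv1$. For the second, let $\eta(x)=\sum_k2^{-k}\psi(|x|/r_k)$, where $\psi$ is smooth and nondecreasing, equals $0$ up to $1/16$, and equals $1$ from $1/8$ on. In both cases $\eta$ is a nondecreasing function of $|x|$ and equals $\eta_k$ for $r_k/8\le|x|\le r_{k-1}/16$. It satisfies $\eta(3x)\le2\eta(x)$ and $|D^j\eta|\le C_j\eta|x|^{-j}$.

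**Lemma 6 (A slow curve).** *The corners of $P$ can be rounded to give a smooth oriented curve $\Gamma$ with the following properties. Let $d(x)=\operatorname{dist}(x,\Gamma)$.*

*(i) For $|x|\le10$ we have $\eta(x)\sigma(x)^q\ge c|x|^{p/2}$.*

*(ii) There is $c_0>0$ such that on $\{d<c_0\sigma\}$ the nearest point $\pi(x)\in\Gamma$ is unique and smooth in $x$. If $\mathbf t(x)$ is the unit tangent at $\pi(x)$, then*

$$
|D^j(x-\pi(x))|\le C_j\sigma^{1-j},\qquad|D^j\mathbf t|\le C_j\sigma^{-j}\qquad(j\ge0).
$$

*The gradient of the arclength coordinate of $\pi(x)$ is $\mathbf t(x)$ times a factor in $[\frac12,2]$.*

*(iii) For $y\in\Gamma$, let $M(y)$ be the integral of $|x|^p/(\eta\sigma^q)$ with respect to arclength over the part of $\Gamma$ after $y$, and let $M(0)=0$. For $y,y'\in\Gamma\cup\{0\}$ with $|y|\le|y'|\le8$,*

$$
|M(y)-M(y')|\le C\,\eta(y')\big(|y-y'|+\sigma(y)\big)^{q+1}. \tag{16}
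$$

*Proof.* (i) If $r_k/2\le|x|\le4r_k$, then $\eta\sigma^q\ge\eta_k\sigma_k^q=r_k^{p/2}$. Outside these annuli $\sigma\ge|x|/4$, so it suffices to show $\eta\ge c|x|^{p/2-q}$. This is clear for $|x|\ge r_1/8$, where $\eta=1$. For $r_{k+1}/8\le|x|\le r_k/8$, (15) gives $\eta\ge\eta_k/2\ge r_k^{p/2-q}/2$.

(ii) Call the cubes $Q_k$ and the maximal straight segments of $P$ outside them *pieces*. If $y,y'$ lie in consecutive pieces meeting at $e$, then $(y-e)^\top(y'-e)\le0$. If they lie in pieces that are neither equal nor consecutive, then

$$
|y-y'|\ge c\max\{|y|,|y'|\}. \tag{17}
$$

To check (17), we may assume $|y|\le|y'|\le2|y|$. Then both points lie in one of the following regions.

- In $r_k/8\le|x|\le8r_k$, nonconsecutive pieces are at least $r_k/4$ apart.
- In $4r_k\le|x|\le4R_k$, three pieces stay within $|x|/8$ of the half-axes in the directions $e_1$, $-e_2$ and $-e_1$. The other two are at distance at least $R_k$ from the pieces in this region that they do not meet.
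- In $2R_k\le|x|<r_{k-1}/4$, and in $|x|\ge2R_1$, there is only one piece.

Let $y\in P$ and let $c_1>0$ be small. By (17), the ball of radius $c_1\sigma(y)$ about $y$ meets at most two pieces, and these are consecutive. If it meets $Q_k$, then $\sigma(y)\le2\sigma_k$, and near $y$ the polygon is a self-avoiding path in the lattice $\sigma_k\mathbb Z^m$. In every case the ball meets at most two edges of $P$, and these are consecutive.

At each corner $y$, replace the right angle inside the ball of radius $c_1\sigma(y)/10$ by a scaled copy of one fixed $\mathcal C^\infty$ rounding. This defines $\Gamma$. Near any $y\in\Gamma$, and after magnification by $1/\sigma(y)$, the curve agrees in a ball of fixed radius with a line or with a copy of the rounded right angle whose scale is bounded above and below. The tubular neighbourhood theorem for these two models gives (ii).

(iii) Rounding moves points by at most $\sigma/5$ and changes lengths by a bounded factor. So it suffices to prove (16) for $P$, in the ball of radius $10$. By (i), the integrand is at most $C\eta\sigma^q$.

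If $y,y'$ lie on one straight piece, then (16) follows because $\sigma$ is $1$-Lipschitz. If both lie in $Q_k$, Lemma 5 bounds the integral by

$$
C\eta_k\sigma_k^{q+1}\big(1+|y-y'|^2/\sigma_k^2\big),
$$

which implies (16) since $q\ge1$. For consecutive pieces, split the arc at the junction $e$ and use $|y-e|,|y'-e|\le|y-y'|$.

For all other pairs, (17) reduces the claim to

$$
M(y)\le C\eta(y)|y|^{q+1}. \tag{18}
$$

The part of the axis after $y$ lies in $|x|\le|y|$ and contributes at most the right-hand side. The path in $Q_k$ contributes at most $C\eta_kr_k^{q+1}$, and so does the part of the $k$-th excursion in $|x|\le4r_k$. On the rest of that excursion $\sigma\ge|x|/4$, so by (15) it contributes at most

$$
CR_k^{\,p+1-q}/\eta_k=C\eta_kr_k^{\,q+1}.
$$

Only indices with $r_k\le4|y|$ occur after $y$, and for these $\eta_k\le\eta(y)$. Summing over them gives (18). This also covers the case where one of the points is $0$. ∎

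**Proposition 7 (Slow curve ⇒ strictly dissipative OCP).** *Let $\dot x=u$ and $\mathbb X=\mathbb U=\mathcal B_1\subset\mathbb R^n$. There is a stage cost $\ell$, strongly convex in $u$ and smooth for $x\ne0$, with the following properties.*

*(i) The derivatives of $\ell$ of order $q$ are Lipschitz. If $\eta_k=2^{1-k}$, then $\ell\in\mathcal C^{q+1}$.*

*(ii) The OCP is strictly dissipative of order $p$ with a $\mathcal C^1$ storage function, and $\bar\lambda=0$.*

*(iii) For all $x_0$ in an open set $\mathcal O$ whose closure contains $0$, the optimal pair exists and is unique, no constraint is active along it, and $\lambda^\star=-x^\star$. Moreover, $d(x^\star)\le|x^\star|/4$, and $\pi(x^\star(t))$ runs through the remaining part of $\Gamma$ at a speed comparable to $\eta\sigma^q$.*

*Proof.* *Step 1: a tube around $\Gamma$.* We use the regularized distance of Stein (1970, Ch. VI, Thm. 2). For a closed set $K$ in a Euclidean space, it is a smooth function on the complement of $K$ that is comparable to $\operatorname{dist}(\cdot,K)$, and whose $j$-th derivatives are bounded by $C_j\operatorname{dist}(\cdot,K)^{1-j}$.

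Apply this to the closure of $\{(y,\sigma(y)):y\in\Gamma\}\subset\mathbb R^{n+1}$, restrict to $\mathbb R^n\times\{0\}$, and multiply by a small constant. We obtain a smooth function $\delta$ on $\mathbb R^n\setminus\{0\}$ with

$$
\delta\asymp d+\sigma,\qquad\delta\le|x|/2,\qquad|D^j\delta|\le C_j\delta^{1-j}.
$$

From now on $|x|<2$, so that $\delta\le1$. The cost constructed on this set can be extended by a cutoff outside $\mathbb X$.

Fix $\theta>0$ so small that $2\theta\sup|\nabla\delta|\le1$ and that the tube $\{d<3\theta\delta\}$ lies in $\{d<\min(c_0,\frac14)\,\sigma\}$. In this tube $\delta\asymp\sigma$, and each of $|x|$, $\sigma$ and $\eta$ takes comparable values at $x$ and at $\pi(x)$. Put

$$
\xi(x)=\frac{x-\pi(x)}{\theta\,\delta(x)} .
$$

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathcal B_1$, and equal to $0$ outside $\mathcal B_2$. The functions $\chi(\xi)$ and $\chi(2\xi)$ are extended by zero outside the tube.

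*Step 2: the stage cost.* For a small $\gamma\in(0,\frac16]$, define

$$
F=\gamma\,\eta\,\delta^q\,\chi(\xi)\,(\mathbf t-\xi),\qquad U=\eta^2\delta^{2q}\big(1-\chi(2\xi)\big),
$$

$$
\ell_0(x,u)=\big|u-\chi(u/\delta(x))\,F(x)\big|^2+U(x),\qquad\ell(x,u)=\ell_0(x,u)+x^\top u .
$$

At $x=0$ we set $F=0$, $U=0$ and $\ell_0=|u|^2$. The field $F$ is Lipschitz, and $|F|\le\delta/2$.

Let $\Psi=\ell_0-|u|^2$. On the support of $\chi(u/\delta)$ we have $|u|\le2\delta$. Lemma 6(ii) therefore gives, for $x\ne0$,

$$
|D^j\Psi|\le C_j\,\eta\,\delta^{q+1-j},\qquad|D_u^2\Psi|\le C\gamma .
$$

Since $\delta\le|x|/2$, the derivatives of $\Psi$ up to order $q$ extend by zero to $x=0$ as Lipschitz functions. If $\eta(x)\to0$ as $x\to0$, then those of order $q$ are $o(|x|)$ and those of order $q+1$ tend to zero, so $\Psi\in\mathcal C^{q+1}$. This proves (i). We fix $\gamma$ so small that $\ell_{uu}\succeq I$.

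If $|u|\le\delta$, then $\chi(u/\delta)=1$. If $|u|\ge\delta$, then $|u-\chi F|\ge|u|/2\ge|u-F|/3$. Hence

$$
\ell_0\ge\tfrac19|u-F(x)|^2+U(x), \tag{19}
$$

and $\ell_0$ vanishes exactly where $u=F(x)$ and $U(x)=0$.

*Step 3: the storage function.* Extend $\pi$ to a Borel selection of a nearest point in $\Gamma\cup\{0\}$. Let $\varphi$ be a smooth probability density supported in $\mathcal B_1$, and put

$$
\tilde M(x)=\delta(x)^{-n}\int M(\pi(x'))\,\varphi\Big(\frac{x'-x}{\delta(x)}\Big)dx' .
$$

If $|x'-x|\le\delta(x)$, then $|\pi(x')-x|+\sigma(\pi(x'))\le C\delta(x)$ and $|\pi(x')|\le3|x|$. By (16), $|M(\pi(x'))-M(\pi(x))|\le C\eta(x)\delta(x)^{q+1}$. The kernel has integral one, so we may subtract a constant from $M\circ\pi$ before differentiating. This gives

$$
|\tilde M-M\circ\pi|\le C\eta\delta^{q+1},\qquad|\nabla\tilde M|\le C\eta\delta^q .
$$

In the tube, $\nabla(M\circ\pi)$ is a negative multiple of $\mathbf t$. By Lemma 6(i) and (ii), its length satisfies

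$$
|\nabla(M\circ\pi)|\asymp\frac{|x|^p}{\eta\delta^q}\le C|x|^{p/2}\le C\eta\delta^q. \tag{20}
$$

Consequently,

$$
S_0=\chi(\xi)\,M\circ\pi+(1-\chi(\xi))\,\tilde M
$$

is nonnegative and satisfies $|\nabla S_0|\le C\eta\delta^q$. By (18), it extends to a $\mathcal C^1$ function with $S_0(0)=0$.

For $\epsilon>0$, (19) and Young's inequality give

$$
\ell_0-\epsilon\nabla S_0^\top u\ \ge\ \tfrac1{18}|u-F|^2+\Big[U-\epsilon\nabla S_0^\top F-\tfrac92\epsilon^2|\nabla S_0|^2\Big].
$$

We bound the bracket from below in two regions.

- Where $|\xi|\le1$, we have $\nabla S_0=\nabla(M\circ\pi)$ and $F=\gamma\eta\delta^q(\mathbf t-\xi)$, with $\xi\perp\mathbf t$. By (20), the bracket is at least $(c\epsilon-C\epsilon^2)|x|^p$.
- Elsewhere $U=\eta^2\delta^{2q}$, and the bracket is at least $(1-C\epsilon-C\epsilon^2)\eta^2\delta^{2q}$.

For small $\epsilon$, Lemma 6(i) shows that the bracket is at least $c|x|^p$ in both regions. Since $|F|\le|x|$, we also have $|z|^p\le C(|x|^p+|u-F|^2)$ on $\mathbb X\times\mathbb U$. Thus $S=\epsilon S_0+|x|^2/2$ satisfies $\ell-\nabla S^\top u\ge c|z|^p$, which implies (sDI). As $\nabla\ell(0)=0$, we have $\bar\lambda=0$. This proves (ii).

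*Step 4: the optimal trajectories.* Let $\mathcal O$ be the set of points of the tube with $|\xi|<\frac12$ and $|x|<\frac14$. Along $\dot x=F(x)$, as long as $0<|\xi|\le1$,

$$
\frac{d}{dt}\log d(x)=-\frac{\gamma\eta\delta^{q-1}}{\theta},\qquad\Big|\frac{d}{dt}\log\delta(x)\Big|\le2|\nabla\delta|\,\gamma\eta\delta^{q-1}.
$$

By the choice of $\theta$, $|\xi|$ is nonincreasing. The curve $\Gamma$ itself is invariant. So a solution starting in $\mathcal O$ keeps $|\xi|<\frac12$, and hence $U=0$.

By Lemma 6(ii), the projection of this solution moves forward along $\Gamma$ at a speed comparable to $\eta\sigma^q$. It therefore traverses all the rest of $\Gamma$, and $x(t)\to0$. Since $d\le|x|/4$ in the tube and $R_1\le1/100$, both $x$ and $u=F(x)$ stay in the interior of $\mathcal B_1$.

Every admissible pair satisfies

$$
\int_0^T\ell\,dt=\int_0^T\ell_0\,dt+\tfrac12|x(T)|^2-\tfrac12|x_0|^2 .
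$$

Its cost is thus at least $-\frac12|x_0|^2$, and equality requires $\ell_0=0$ almost everywhere. For $x_0\in\mathcal O$, the solution of $\dot x=F(x)$ attains this value, and it is the only pair that does. Along it $\nabla\ell_0=0$, so (3) holds exactly for $\lambda^\star=-x^\star$. This proves (iii). ∎

**Theorem 8 (The rates are sharp).** *Let $n\ge2$, $p>2$, $\dot x=u$, and $\mathbb X=\mathbb U=\mathcal B_1\subset\mathbb R^n$.*

*(a) There is a $\mathcal C^{1,1}$ stage cost for which*

$$
\limsup_{t\to\infty}\frac{|x^\star(t)|}{\beta_n(t)}>0,\qquad\limsup_{\varepsilon\to0}\frac{\operatorname{meas}\Theta_\varepsilon}{\tau_n(\varepsilon)}>0 .
$$

*(b) For every positive function $\omega$ with $\omega(t)\to0$ as $t\to\infty$, there is a $\mathcal C^2$ stage cost for which*

$$
\limsup_{t\to\infty}\frac{|x^\star(t)|}{\omega(t)\beta_n(t)}=\infty,\qquad\limsup_{\varepsilon\to0}\frac{\operatorname{meas}\Theta_\varepsilon}{\omega(1/\varepsilon)\tau_n(\varepsilon)}=\infty .
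$$

*In both cases the cost is strongly convex in $u$, and the OCP is strictly dissipative of order $p$. The relations hold for all $x_0$ in an open set whose closure contains $\bar x$. For these $x_0$ the optimal pair is unique, and $|\lambda^\star-\bar\lambda|=|x^\star|$.*

*Proof.* Apply Proposition 7 with $q=1$, and fix $x_0\in\mathcal O$. For all large $k$, the projection of $x^\star$ traverses the $k$-th Hilbert path. This path has length comparable to $\sigma_kN_{j_k}$, and the speed on it is at most $C\sigma_k$. The passage thus takes time at least $cN_{j_k}$, and during it $|x^\star|>r_k/2$. The $k$-th excursion follows. Hence there is a time $t_k$ such that

$$
t_k\ge cN_{j_k},\qquad|x^\star(t_k)|\ge R_k/2,\qquad\operatorname{meas}\Theta_{r_k/2}\ge cN_{j_k}.
$$

Write $L=L_{j_k}$. By (15), $L^2=\eta_k^2r_k^{2-p}$ and $R_k=(\eta_kr_k)^{2/p}$. By Lemma 5, $N_{j_k}\asymp L^2$ if $n\ge3$, and $N_{j_k}\log^2N_{j_k}\asymp L^2$ if $n=2$. In both cases

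$$
\beta_n(t_k)\le CL^{-2\kappa}=C\eta_k^{-2\kappa}r_k^{2/p},\qquad N_{j_k}\ge c\,\eta_k^2\,\tau_n(r_k/2).
$$

Since $\eta_k\le1$, it follows that

$$
\frac{|x^\star(t_k)|}{\beta_n(t_k)}\ge c\,\eta_k^{2+2\kappa},\qquad\frac{\operatorname{meas}\Theta_{r_k/2}}{\tau_n(r_k/2)}\ge c\,\eta_k^{2+2\kappa}.
$$

The choice $\eta_k=1$ proves (a).

For (b), take $\eta_k=2^{1-k}$. Choose each $j_k$ so large that, in addition, $\omega(s)\le\eta_k^{2+2\kappa}/k$ for all $s\ge\min\{j_k,1/r_k\}$. For large $k$ we have $t_k\ge j_k$. Both quotients in (b) are then at least $ck$, at $t=t_k$ and at $\varepsilon=r_k/2$ respectively. ∎

**Remark 2 (Further properties of the examples).** The feedback $u=-x$ is admissible on $\mathbb X$ and makes the stage cost decay exponentially. In case (b), the Hessian of $H$ with respect to $(x,u)$ at the steady state is $\begin{bmatrix}0&I\\I&2I\end{bmatrix}$, which is nonsingular. So these examples also satisfy the exponential cost bound and the $x$–$u$ regularity assumed by Faulwasser and Kellett (2021).

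No fixed finite degree of smoothness restores the scalar exponent for large $p$.

**Corollary 9 (Smoother data).** *Let $n\ge2$, let $q\ge1$ be an integer, and let $p>2q$. There is an OCP as in Proposition 7 with $\ell\in\mathcal C^{q+1}$ such that $\limsup_{t\to\infty}t^{\kappa'}|x^\star(t)|=\infty$ for all $x_0\in\mathcal O$ and all*

$$
\kappa'>\kappa_q\doteq\frac{2q(q+1)}{(p+1-q)\,\big(p(q+1)-4q\big)} .
$$

*For fixed $q$, we have $\kappa_q\sim2q/p^2$ as $p\to\infty$.*

*Proof.* Take $\eta_k=2^{1-k}$ and $j_k\ge2^k$. By (15), $j_k\le C\log(1/r_k)$, so $\eta_k=r_k^{o(1)}$. Consequently

$$
\sigma_k=r_k^{p/(2q)+o(1)},\qquad N_{j_k}=(r_k/\sigma_k)^{2+o(1)},\qquad R_k=r_k^{(q+1)/(p+1-q)+o(1)}.
$$

As in the preceding proof, $|x^\star(t_k)|\ge R_k/2$ at a time

$$
t_k\ge cN_{j_k}\sigma_k^{1-q}=r_k^{\,2-p(q+1)/(2q)+o(1)} .
$$

Comparing the exponents gives the claim. ∎

### 3.4 Dissipativity along optimal solutions only

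Suppose that (sDI) is known only along optimal pairs. If in addition $S$ is continuous at $0$ and $W\le C|x|^2$ near $0$, then $E\le C|x^\star|^2$ for large $t$. Hence $\dot E\le-cE^{p/2}$, and (2) yields $|x^\star(t)|=O(t^{-\kappa})$. The examples of Theorem 8 satisfy these hypotheses by Step 1 of the proof of Proposition 2. So the exponent $\kappa$ is optimal in this setting as well, for $n\ge2$.

Under Definition 1 and Assumption 1, the bound on $W$ is automatic. Under the weaker notion it is not, and every algebraic rate can fail.

**Proposition 10 ((sDI) along optimal pairs ⇏ algebraic rate).** *Let $\mathbb X=\mathbb U=\mathcal B_1\subset\mathbb R^2$, $\ell=|u|^2$, and*

$$
\dot x=\big(|x|^4+x_2^2\big)\begin{bmatrix}-x_2\\x_1\end{bmatrix}+\big(x_1x_2-|x|^4\big)\begin{bmatrix}x_1\\x_2\end{bmatrix}+u .
$$

*Assumption 1 holds. Inequality (sDI) holds with $p=8$ and a continuous storage function along all optimal pairs, for every finite horizon with free final state and for the infinite horizon. Nevertheless, for every $x_0\in\mathbb X\setminus\{0\}$,*

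$$
\limsup_{t\to\infty}|x^\star(t)|\sqrt{\log t}\ge1 .
$$

*Proof.* The linearization is $(A,B)=(0,I)$. For $u=0$, the dynamics in polar coordinates $(r,\vartheta)$ are

$$
\dot\vartheta=r^4+r^2\sin^2\vartheta,\qquad\dot r=r^3(\sin\vartheta\cos\vartheta-r^2).
$$

The disc $\mathbb X$ is forward invariant. Hence $u\equiv0$ is the only optimal input for every horizon.

Let $\Lambda=r^{-2}\sin^2\vartheta-2\log r$. Differentiation gives $\dot\Lambda=2\dot\vartheta$. On $\mathbb X\setminus\{0\}$ we have $0\le\Lambda\le2r^{-2}$, and $\Lambda\to\infty$ as $r\to0$. So $S=1/(1+\Lambda)$, with $S(0)=0$, is continuous, and

$$
\dot S=-\frac{2\dot\vartheta}{(1+\Lambda)^2}\le-\tfrac29r^8 .
$$

This is (sDI) along optimal pairs. By (2) it implies $r\to0$, so $\Lambda\to\infty$ and $\vartheta\to\infty$.

Since $|\frac{d}{dt}r^{-2}|\le3$, at every time $t'$ with $\vartheta\in2\pi\mathbb Z$ we have

$$
\Lambda=\log r^{-2}\le\log(|x_0|^{-2}+3t').
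$$

A quarter turn later, at some time $t>t'$, we obtain $r^{-2}\le\Lambda\le\pi+\log(|x_0|^{-2}+3t)$. This proves the claim. ∎

By Theorem 4, this OCP is not strictly dissipative of any finite order in the sense of Definition 1.

## 4 Discussion

### 4.1 Overview of results

Theorem 4, Theorem 8 and Example 1 show that the six entries of the table in Section 3 are the exact worst-case orders for $\mathcal C^{1,1}$ data under Assumption 1 and Definition 1. For quartic strictness, the worst-case rate is $t^{-1}$ with one state, $t^{-1/4}(\log t)^{-1/2}$ with two, and $t^{-1/4}$ with three or more.

Two effects separate the scalar case from the others. Folding lets the trajectory stay at distance $r$ for a time of order $r^{2-p}$, up to the planar logarithm, instead of $r^{1-p/2}$. This halves the exponent. Overshoot from distance $r$ to distance $r^{2/p}$ divides it by a further factor $p/2$. For $n\ge2$ the lower bound holds along a sequence of times, and (12) shows that it cannot hold for all large times.

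### 4.2 Links to existing results

*Turnpike estimates.* The usual consequence of strict dissipativity is $\operatorname{meas}\Theta_\varepsilon\le C/\alpha_\ell(\varepsilon)$, which here reads $C\varepsilon^{-p}$ (Faulwasser et al., 2017; Faulwasser and Kellett, 2021). Estimates of this type do not involve the adjoint, as noted in the survey of Trélat and Zuazua (2025). Under Assumption 1 and on the infinite horizon, (12) replaces this bound by the optimal one. Exponential estimates under stronger hypotheses are due to Damm et al. (2014) and Trélat and Zuazua (2015), among others. In agreement with them, (2) and (7) give $E(t)\le C(E(t)-E(t+1))$ for $p=2$, and hence exponential decay. Zuyev and Trélat (2026) obtain polynomial turnpike estimates in a different setting, namely infinite-dimensional oscillating systems.

*Lyapunov estimates.* The function $W$ and the idea of bounding the adjoint through $\nabla V_\infty$ come from Faulwasser and Kellett (2021). They assume that $V_\infty$ has a Lipschitz gradient. Proposition 2 derives this property along optimal trajectories, which is all that is needed. Once $c|x|^p\le W\le C|x|^2$ is available, the state bound $t^{-\kappa}$ is a routine comparison argument of the kind used for rational stability (Bacciotti and Rosier, 2005). To our knowledge, the new points are that optimal trajectories attain this bound for $n\ge3$, and that they miss it by exactly the stated logarithm for $n=2$. Proposition 10 builds a planar polynomial field from a non-polynomial Lyapunov function, in the manner of Bacciotti and Rosier (2005) and Ahmadi and El Khadir (2018).

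*Weak KAM theory.* Steps 2 and 4 of Proposition 2 adapt the two-sided touching argument (Fathi, 2008) that yields the Lipschitz graph theorem of Mather (1991). Inequality (6) is an analogue, for non-recurrent trajectories, of the quadratic bound on Mather's pseudometric on the Aubry set; see Fathi et al. (2009). Costs that vanish on the graph of a vector field go back to Mañé (1992). Mather (2004) used constructions of Whitney type to produce large quotient Aubry sets for Lagrangians of finite smoothness. Proposition 7 uses the same principle to obtain slow convergence under a prescribed dissipation rate.

*Sard's theorem and space-filling curves.* Our storage function resembles the function of Whitney (1935) that is not constant on an arc of critical points. In the plane, $\mathcal C^{1,1}$ functions with this property do not exist (Bates, 1993). The planar case of Lemma 3 can be read as a sharp quantitative counterpart of that fact. Mitchison and Durbin (1986) study a related problem for numberings of a square grid, in which the exponent $1/2$ is also critical. The paths of Lemma 5 combine Hilbert's ordering with gaps as in Osgood's curves; see Sagan (1994).

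## 5 Conclusions

We have found the exact worst-case convergence rates of optimal states and adjoints under strict dissipativity of order $p>2$ along admissible trajectories, at an interior steady state with controllable linearization. The exponent is $2/(p-2)$ for scalar systems and $2/(p(p-2))$ otherwise, with a logarithmic gain in the plane. Polynomial strictness along optimal solutions alone guarantees no algebraic rate.

Our upper bounds assume separate state and input constraints, and the matching lower bounds concern $\mathcal C^{1,1}$ and $\mathcal C^2$ data. For $n\ge2$ and each fixed higher degree of smoothness, Theorem 4 and Corollary 9 show that the best exponent is still of order $p^{-2}$, but they do not give its value. We also leave open the best exponent for $\mathcal C^\infty$ and analytic data.
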